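# Stabilizing the Optimal Socially Acceptable Competitive Equilibrium with Nonquadratic Utilities and Line Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price-taking agents who follow primal-dual gradient dynamics reach a Competitive Equilibrium (CE) whose price may be unacceptably high. For quadratic utilities and a single price, Shomalzadeh and Monshizadeh proposed steering these dynamics to the Socially acceptable CE (SCE) that requires the smallest adjustment of the utilities. We treat smooth, strictly concave utilities and nodal prices. We give a decentralized controller that globally stabilizes the set of optimal SCEs under two conditions. The squared excess of each marginal utility over the price cap must be convex, and the grid must have a splitting property, which holds for radial grids and flow networks. Under a strict form of the first condition, convergence is exponential on bounded sets of initial states. It is globally exponential in the original setting, where we show that the earlier controller can oscillate forever. Neither condition can be dropped for time-invariant controllers that have continuous closed-loop flows and must work at every generation level. In particular, on a DC grid with finite line limits, such a controller exists for all quadratic utilities if and only if the grid is radial.

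## I. Introduction

A Competitive Equilibrium (CE) allocates electricity efficiently, and primal-dual gradient dynamics [2], [3] let a market find it while the agents keep their utility functions private. Nothing in this mechanism limits the price. When generation is scarce or a line is congested, some participants may be unable to afford the outcome.

Several remedies have been studied. Social shaping [4], [5] confines the utilities to a set that guarantees an acceptable price, and [6] uses this idea to equalize prices over a flow network. In [7], [8], prices are bounded in the dual problem, which introduces a flexibility variable in the primal. The demand reduction needed to lower an average nodal price is computed in [9] by bilevel mixed-integer programming. Budget constraints on a single bus are handled in [10] by splicing the utilities with logarithms.

The closest work is that of Shomalzadeh and Monshizadeh [1]. They regard the primal-dual dynamics as a plant whose input adjusts the utilities. Their main theorem states that, for quadratic utilities and no grid constraints, a decentralized controller globally asymptotically stabilizes the Socially acceptable CE (SCE) with the smallest adjustment. They leave grid constraints for future work. With such constraints, or with nonquadratic utilities, the smallest adjustment solves a problem that is in general nonconvex.

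In this paper, we determine how far that theorem extends. We identify a condition (U) on the utilities and a condition (S) on the grid, and prove the following.

- Under (U) and (S), a decentralized controller globally stabilizes the set of optimal SCEs. Under a strict form of (U), it does so exponentially on bounded sets (Theorem 1).
- In the setting of [1], this controller is globally exponentially stabilizing for all parameters. The controller of [1] has periodic orbits for some parameters, so the theorem there needs an additional hypothesis (Proposition 1).
- If one utility violates (U), or a bounded grid violates (S), the remaining data can be chosen so that no regular controller works for every generation profile, even a centralized one (Theorem 2). Regularity is a continuity requirement defined in Section II.

Exponential stability of primal-dual dynamics is known under strong convexity; see [11], [12]. The new ingredients here are an exact convex reformulation of the adjustment problem and the converse results.

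Section II formulates the problem. Section III contains the main results, Section IV gives two examples, and Section V concludes. Lemmas and propositions are proved in the Appendix.

*Notation:* The vector of ones is $\mathbf 1$, the unit vectors are $e_i$, and norms are Euclidean. We write $v_+=\max\{v,0\}$ and $v_-=\min\{v,0\}$ entrywise, so that $v=v_++v_-$. The entrywise operator $[v]^+_\eta$ equals $v$ where $\eta>0$ and $v_+$ where $\eta=0$. For a convex polyhedron $\mathcal E$, $\Pi_{\mathcal E}(\zeta,v)$ is the projection of $v$ onto the tangent cone of $\mathcal E$ at $\zeta$. The constant $C$ may change from line to line.

## II. Problem Statement and Formulation

### A. Market model

There are $N\ge2$ price-taking agents and a price cap $\lambda^{\max}$. Agent $i$ generates $a_i\ge0$, consumes $x_i$, and has utility $f_i(x_i)-u_ix_i$, where $u_i$ is an adjustment. Let $f(x)=\sum_if_i(x_i)$.

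Throughout, each $f_i:\mathbb R\to\mathbb R$ is *admissible*: its second derivative is negative and locally Lipschitz, and $f_i'(d_i)=\lambda^{\max}$ for some $d_i$. Thus $d_i$ is the demand at the cap. The *quadratic* utilities of [1] are $f_i(s)=-\frac12q_is^2-c_is$ with $q_i>0$ and $c_i\le0$. For these we write $Q=\operatorname{diag}(q_i)$.

The net imports $x-a$ must lie in the *grid*

$$\mathcal E=\{\epsilon\in\mathbb R^N:\ \mathbf 1^\top\epsilon=0,\ H\epsilon\le h\},\qquad h>0 .$$

Its normal cone $K(\epsilon)$ at $\epsilon\in\mathcal E$ is the set of $v$ such that $\epsilon$ maximizes $v^\top\epsilon'$ over $\epsilon'\in\mathcal E$. Equivalently,

$$K(\epsilon)=\{\mathbf 1\lambda+H^\top\eta:\ \lambda\in\mathbb R,\ \eta\ge0,\ \eta^\top(h-H\epsilon)=0\}.$$

When $H$ has no rows, we obtain the *single-price market* of [1].

Two network models are of particular interest. Take a connected simple graph with one agent per bus, incidence matrix $B$, and line limits $\bar\phi_l\in(0,\infty]$. The *flow network* is $\mathcal E=\{B\phi:|\phi_l|\le\bar\phi_l\ \forall l\}$. The *DC grid* also requires $\phi\in\operatorname{im}(\Gamma B^\top)$, where $\Gamma$ is the positive diagonal matrix of susceptances. A grid is *radial* if its graph is a tree.

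**Definition 1 (CE).** Given $u$, a demand profile $x$ and nodal prices $\rho$ form a CE if

$$\nabla f(x)-u=\rho,\qquad x-a\in\mathcal E,\qquad\rho\in K(x-a).\tag{1}$$

### B. Decentralized CE seeking

The market follows the primal-dual dynamics

$$\begin{aligned}
\dot x&=\nabla f(x)-\rho-u,&\dot\rho&=x-a-\epsilon,\\
\dot\epsilon&=\rho-\mathbf 1\lambda-H^\top\eta,&\dot\lambda&=\mathbf 1^\top\epsilon,\qquad\dot\eta=[H\epsilon-h]^+_\eta,
\end{aligned}\tag{2}$$

with $\eta\ge0$. The agents update $x$ and $\rho$, and the operator updates the rest. We write $z=(x,\rho,\epsilon,\lambda,\eta)$. For a single-price market with quadratic utilities, (2) is exactly the plant of [1].

### C. A fair CE

**Definition 2 (SCE).** A triple $(x,\rho,u)$ is an SCE if it satisfies (1) and $\rho\le\lambda^{\max}\mathbf 1$. It is *optimal* if it minimizes $\frac12\|u\|^2$ among all SCEs. The set of demand profiles of optimal SCEs is denoted by $X^*(a)$.

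A finite-dimensional, time-invariant controller for (2) is *regular* if the closed loop has unique forward solutions on a closed state space, and these depend continuously on time, the initial state and $a$ jointly. The controller may use the whole state and all market data.

Locally Lipschitz closed loops without finite escape times are regular. So are their projections onto a convex polyhedron. Indeed, projected systems with Lipschitz vector fields have unique Carathéodory solutions that depend continuously on the initial state [15], and $a$ can be appended as a constant state.

**Problem 1.** Given $f$, $\mathcal E$ and $\lambda^{\max}$, design a regular controller such that, for every $a\in\mathbb R^N_+$, the closed loop has a nonempty, compact, globally asymptotically stable set on which $(x,\rho,u)$ is an optimal SCE.

We allow a set because optimizers and line multipliers need not be unique.

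## III. Main Results

We begin with the controller of [1] for the single-price quadratic market:

$$\begin{aligned}
\dot u&=-Q^{-1}u-Q\pi-x-Q^{-1}(c+\lambda^{\max}\mathbf 1),\\
\dot\pi&=Qu-\mathbf 1\nu,\qquad\dot\nu=\mathbf 1^\top\pi+\mu,\qquad\dot\mu=[-\nu]^+_\mu .
\end{aligned}\tag{3}$$

**Proposition 1.** *If $q_1=q_2=\sqrt2$, then the closed loop (2), (3) has periodic solutions along which $x$ is not constant, arbitrarily close to its equilibrium.*

Hence [1, Theorem 1] does not hold for all parameters. The Lyapunov function used there is constant along these solutions, so the invariance step of its proof fails. Our design takes a different route.

### A. Convex reformulation

Define

$$p_i(s)=f_i'(s)-\lambda^{\max},\qquad g_i(s)=\tfrac12\big(p_i(s)_+\big)^2,$$

and let $p(x)=(p_i(x_i))_i$ and $g(x)=\sum_ig_i(x_i)$. Every SCE has $u=\nabla f(x)-\rho\ge p(x)$. Therefore

$$\tfrac12\|u\|^2\ge g(x),\quad\text{with equality if and only if }u=p(x)_+ .\tag{4}$$

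Our conditions are as follows.

- **(U)** Each $g_i$ is convex.
- **(U⁺)** Each $g_i$ is strongly convex on every compact subinterval of $(-\infty,d_i]$.
- **(S)** For every $\epsilon\in\mathcal E$ and $v\in K(\epsilon)$, both $v_+$ and $v_-$ belong to $K(\epsilon)$.

Condition (U⁺) implies (U). It holds whenever $f_i'$ is convex, since then $g_i''=(f_i'')^2+p_if_i'''\ge(f_i'')^2$ almost everywhere on $(-\infty,d_i]$. This covers quadratic utilities. For $\lambda^{\max}>0$, it also covers exponential utilities, and logarithmic or concave power utilities continued below a positive level by their second-order Taylor polynomial. On the other hand, $p_i(s)=-\arctan s$ violates (U).

The splitting property (S) is modeled on base polyhedra of submodular functions, where the maximizers of a linear function depend only on the order of its coefficients [13].

**Proposition 2.** *Condition (S) holds for the single-price market, for every flow network, and for every DC grid in which only bridges have finite limits. A DC grid with all limits finite satisfies (S) if and only if it is radial.*

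We now splice the adjustment cost with the agent's own loss of surplus. Let

$$\sigma_i(s)=\begin{cases}-f_i''(s)\,p_i(s),&s\le d_i,\\ p_i(s),&s\ge d_i,\end{cases}\qquad G(x)=-\sum_i\int_{d_i}^{x_i}\sigma_i(s)\,ds .$$

The map $\sigma=-\nabla G$ is locally Lipschitz and satisfies

$$\sigma(x)_+=-\nabla g(x),\qquad\sigma(x)_-=p(x)_- .\tag{5}$$

Under (U), each $\sigma_i$ is nonincreasing, so $G$ is convex. Under (U⁺), $G$ is strongly convex on bounded sets.

**Proposition 3.** *Suppose (U) and (S) hold. Then $X^*(a)$ is the set of minimizers of $G$ over $a+\mathcal E$. It is nonempty and compact, and it is a single point under (U⁺). The optimal SCEs are exactly the triples*

$$x^*\in X^*(a),\qquad\rho^*=\lambda^{\max}\mathbf 1+p(x^*)_-,\qquad u^*=p(x^*)_+ .\tag{6}$$

### B. Controller design

We propose the controller

$$\begin{aligned}
y&=\xi-\rho+\zeta,&u&=p(y)_++x-y,\\
\dot\xi&=x-\epsilon-\xi+\rho,&\dot\zeta&=\Pi_{\mathcal E}\big(\zeta,\sigma(y)\big),
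\end{aligned}\tag{7}$$

with states $\xi\in\mathbb R^N$ and $\zeta\in\mathcal E$.

Agent $i$ computes $\xi_i$, $y_i$ and $u_i$ from its own utility and the local signals $x_i,\rho_i,\epsilon_i,\zeta_i$. It sends the scalar $\sigma_i(y_i)$ to the operator, who updates $\zeta$ using only the grid. The controller does not use $a$. In a single-price market, $\dot\zeta$ is $\sigma(y)$ minus its average, a planning procedure of the type introduced by Heal [14].

Let $\chi=\xi-\rho-a$. By (2) and (7),

$$\dot\chi=-\chi,\qquad y=a+\zeta+\chi,\qquad\dot\zeta=\Pi_{\mathcal E}\big(\zeta,\sigma(a+\zeta+\chi)\big).\tag{8}$$

We work in the coordinates $\mathbf x=(z,\chi,\zeta)$, which are an invertible affine function of the original state.

For $x^*\in X^*(a)$, let $\epsilon^*=x^*-a$ and define

$$Z(x^*)=\{(x^*,\rho^*,\epsilon^*,\lambda,\eta):\ \mathbf 1\lambda+H^\top\eta=\rho^*,\ \eta\ge0,\ \eta^\top(h-H\epsilon^*)=0\}.$$

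Let $\mathcal A$ be the union of the sets $Z(x^*)\times\{(0,\epsilon^*)\}$ over $x^*\in X^*(a)$.

The next two lemmas assume (U) and (S) and fix an arbitrary $x^*\in X^*(a)$.

**Lemma 1.** *Every solution of (8) has the following properties.*

*(a) Let $L$ be a Lipschitz constant of $\sigma$ on the ball of radius $\|\chi(0)\|$ about $x^*$. For $t\ge t_0\ge0$,*
$$\|\zeta(t)-\epsilon^*\|\le\|\zeta(t_0)-\epsilon^*\|+L\|\chi(t_0)\|.$$

*(b) $y(t)$ converges to a point of $X^*(a)$.*

*(c) Under (U⁺), $\|(\chi,\zeta-\epsilon^*)(t)\|\le Ce^{-\alpha t}\|(\chi,\zeta-\epsilon^*)(0)\|$. The constants $C,\alpha>0$ are uniform on bounded sets of initial states, and global for quadratic utilities.*

The subsystem (8) drives the plant through the signal

$$\delta(t)=\psi(y(t))-\psi(x^*),\qquad\psi(y):=p(y)_+-y .$$

**Lemma 2.** *Let $R(t)=\operatorname{dist}(z(t),Z(x^*))$. Along every closed-loop solution,*

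$$R(t)\le R(t_0)+\int_{t_0}^t\|\delta\|,\qquad t\ge t_0.\tag{9}$$

*Moreover, there are $T,\gamma,C>0$, independent of the solution, such that $V_k=R(kT)^2$ and $\omega_k=\max_{[kT,(k+1)T]}\|\delta\|$ satisfy*

$$V_{k+1}+\gamma\min\{1,V_{k+1}\}\le V_k+C\omega_k^2 .\tag{10}$$

*In a single-price market with quadratic utilities, the minimum can be replaced by $V_{k+1}$.*

**Theorem 1.** *Suppose (U) and (S) hold, and let $a\in\mathbb R_+^N$. Consider the closed loop (2), (7).*

*(a) The set $\mathcal A$ is compact, consists of equilibria, and is globally asymptotically stable. Along every solution, $(x,\rho,u)$ converges to an optimal SCE. In particular, (7) solves Problem 1.*

*(b) Under (U⁺), the optimal SCE is unique. For each bounded set of initial states there are $C,\alpha>0$ such that*
$$\operatorname{dist}(\mathbf x(t),\mathcal A)\le Ce^{-\alpha t}\operatorname{dist}(\mathbf x(0),\mathcal A),\qquad t\ge0 .$$

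*(c) In a single-price market with quadratic utilities, $\mathcal A$ is a single point and is globally exponentially stable.*

*Proof.* (a) Each $Z(x^*)$ is nonempty because $\rho^*\in K(\epsilon^*)$. The points of $\mathcal A$ are equilibria by (6) and the optimality condition $\sigma(x^*)\in K(\epsilon^*)$. On $Z(x^*)$ we have $h^\top\eta=\rho^{*\top}\epsilon^*$. Since $h>0$ and $X^*(a)$ is compact, $\eta$ and hence $\lambda$ are bounded on $\mathcal A$. As $\mathcal A$ is closed, it is compact.

By Lemma 1(a), $\chi$, $\zeta$ and $\delta$ are bounded on the interval of existence. By (9), there is no finite escape time. The closed loop is a projected system with a locally Lipschitz vector field, so the controller is regular.

The left side of (10) is strictly increasing in $V_{k+1}$. Hence, for $r\in(0,1]$,

$$V_k\le r\ \text{ and }\ C\omega_k^2\le\gamma r\quad\Longrightarrow\quad V_{k+1}\le r.\tag{11}$$

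To prove stability, fix a point of $\mathcal A$, with demand profile $x^*$. If $\mathbf x(0)$ is close to this point, then $(\chi,\zeta)$ stays close to $(0,\epsilon^*)$ by Lemma 1(a). Thus $\delta$ stays small, and so does $R$, by (11) and (9). The solution therefore stays close to $\mathcal A$. Compactness of $\mathcal A$ gives stability of the set.

To prove convergence, take any solution and apply Lemma 2 with $x^*=\lim y(t)$, which exists by Lemma 1(b). Then $\omega_k\to0$. Fix $r\in(0,1]$. For large $k$ we have $C\omega_k^2\le\gamma r/2$, and then $V_{k+1}>r$ implies $V_{k+1}\le V_k-\gamma r/2$. So $V_k$ eventually enters $[0,r]$, and it stays there by (11). Together with (9), this gives $R(t)\to0$. Finally, $u=p(y)_++x-y\to u^*$.

(b) Uniqueness follows from Proposition 3, so $\mathcal A=Z(x^*)\times\{(0,\epsilon^*)\}$. On a bounded set of initial states, Lemma 1(c) gives

$$\|\delta(t)\|\le Ce^{-\alpha t}\operatorname{dist}(\mathbf x(0),\mathcal A).$$

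By (9), all $V_k$ are then bounded by a common constant $\bar V\ge1$. Hence (10) yields

$$(1+\gamma/\bar V)V_{k+1}\le V_k+C\omega_k^2 .$$

Iterating this inequality, and using (9) between the sampling times, proves the estimate after decreasing $\alpha$ if necessary.

(c) Here $\eta$ is absent and $\lambda$ is determined by $\rho^*$, so $\mathcal A$ is a point. The map $\psi$ is globally Lipschitz, Lemma 1(c) holds globally, and (10) holds without the minimum. The constants in (b) are therefore independent of the initial state. ∎

### C. Necessity of the conditions

When (U) or (S) fails, the optimal demand profile can jump as $a$ varies. The next lemma shows that a regular controller cannot follow a jump. It is a form of the classical principle that asymptotic stability is robust to small perturbations [16].

**Lemma 3.** *Let $a^0\in\mathbb R^N_+$, and let $\ell$ be an affine function with no zero on $X^*(a^0)$. Suppose $a^0$ is a limit of points $a\in\mathbb R^N_+$ with $\ell>0$ on $X^*(a)$, and also of points $a\in\mathbb R^N_+$ with $\ell<0$ on $X^*(a)$. Then Problem 1 has no solution.*

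**Theorem 2.**

*(a) Let $\mathcal E$ be bounded and violate (S). For every choice of $q_1,\dots,q_N>0$, there is $c\le0$ such that Problem 1 has no solution for the corresponding quadratic utilities.*

*(b) Let $f_1$ violate (U), and let $N\ge2$. There are quadratic utilities $f_2,\dots,f_N$ and $r_0>0$ such that Problem 1 has no solution on any grid containing $\{\epsilon:\mathbf 1^\top\epsilon=0,\ \|\epsilon\|\le r_0\}$.*

*Proof.* (a) Put $b=-c-Qa-\lambda^{\max}\mathbf 1$ and $\varrho=\rho-\lambda^{\max}\mathbf 1$. By (1), the adjustments of the SCEs are the vectors $u=b-w$ with $w$ in

$$W=\{Q\epsilon+\varrho:\ \epsilon\in\mathcal E,\ \varrho\in K(\epsilon),\ \varrho\le0\}.$$

Each $w\in W$ determines its $\epsilon=x-a$, because $K$ is monotone and $Q$ is positive definite. The optimal SCEs thus correspond to the points of $W$ nearest to $b$. The set $W$ is a finite union of polyhedra, one for each face of $\mathcal E$. So it is closed, and each $b$ has finitely many nearest points.

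*Step 1: $W$ is not convex.* Suppose it is. Since $\mathcal E$ is bounded, each $-e_i$ lies in some normal cone, so $W$ contains a ray in the direction $-e_i$. A closed convex set that contains a ray contains the parallel ray from each of its points. As $Q\mathcal E\subseteq W$, we get $Q\mathcal E-\mathbb R^N_+\subseteq W$.

Let $v\in K(\epsilon)$. Then $Q\epsilon+v_-=Q\epsilon'+\varrho$ for some $\epsilon'\in\mathcal E$ and $\varrho\in K(\epsilon')$ with $\varrho\le0$. Put $\Delta=\epsilon'-\epsilon$, so that $Q\Delta=v_--\varrho$. Where $v_i>0$, we have $q_i\Delta_i=-\varrho_i\ge0$, and so $v_+^\top\Delta\ge0$. Also $v^\top\Delta\le0\le\varrho^\top\Delta$. Therefore

$$\Delta^\top Q\Delta=v^\top\Delta-v_+^\top\Delta-\varrho^\top\Delta\le0 .$$

Thus $\Delta=0$ and $v_-=\varrho\in K(\epsilon)$.

Now apply this conclusion to $tv_++v_-$ with $t>0$. Every maximizer over $\mathcal E$ of that linear function also maximizes $v_-$. Letting $t\to\infty$ and using compactness, we find a common maximizer of $v_+$ and $v_-$. Consequently every maximizer of $v=v_++v_-$ maximizes both, and $v_+\in K(\epsilon)$. So (S) holds, a contradiction.

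*Step 2: the optimum jumps.* By Motzkin's theorem [17], a nonempty closed subset of $\mathbb R^N$ is convex if every point has a unique nearest point in it. Hence some $b^0$ has two nearest points $w^1\ne w^2$ in $W$. Their import vectors $\epsilon^1,\epsilon^2$ differ, since otherwise the midpoint of $w^1$ and $w^2$ would lie in $W$ and be closer to $b^0$.

Choose $a^0>0$ so large that $c:=-b^0-Qa^0-\lambda^{\max}\mathbf 1\le0$. For $t\in(0,1]$ and $j=1,2$, the only nearest point to $b^0+t(w^j-b^0)$ is $w^j$. This value of $b$ corresponds to

$$a=a^0-tQ^{-1}(w^j-b^0),$$

which is positive for small $t$. For this $a$ we have $X^*(a)=\{a+\epsilon^j\}$.

Since $X^*(a^0)$ is finite, some affine $\ell$ has no zero on it and takes opposite signs at $a^0+\epsilon^1$ and $a^0+\epsilon^2$. Lemma 3 applies.

(b) A pointwise limit of convex functions is convex, so $g_1(s)+\frac k2s^2$ is nonconvex for some $k>0$. This function therefore has no supporting line at some point $s_0$. Define

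$$S(\tau)=\operatorname*{argmin}_s\ \Big\{g_1(s)+\tfrac k2(s-\tau)^2\Big\}.$$

These sets are nonempty and compact, and none contains $s_0$. We record four further facts.

- Adding two optimality inequalities gives $\max S(\tau)\le\min S(\tau')$ for $\tau<\tau'$.
- Since $g_1$ is nonincreasing and vanishes on $[d_1,\infty)$, we have $S(\tau)\subseteq[\tau,d_1]$ for $\tau<d_1$.
- For $\tau\ge d_1$ we have $S(\tau)=\{\tau\}$. In particular, $s_0<d_1$.
- For sufficiently negative $\tau$, the point $s_0-1$ has a smaller objective value than every $s\ge s_0$.

It follows that there is $\tau_0\le s_0<d_1$ such that $S(\tau)$ lies strictly below $s_0$ for $\tau<\tau_0$ and strictly above $s_0$ for $\tau>\tau_0$.

Give agents $2,\dots,N$ the same quadratic utility, with $q^2=(N-1)k$ and demand $d$ at the cap. Take $d$ so large that their coefficient $-\lambda^{\max}-qd$ is nonpositive and $\tau_0+(N-1)d>0$. For $\tau$ near $\tau_0$, put

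$$a=\frac{\tau+(N-1)d}{N}\,\mathbf 1 .$$

Consider minimizing $g$ subject only to $\mathbf 1^\top x=\mathbf 1^\top a$. For a given $x_1=s$, the minimum is $g_1(s)+\frac k2\big((s-\tau)_+\big)^2$. No $s<\tau$ is optimal, because $g_1$ is strictly decreasing below $d_1$. The minimizers are therefore exactly

$$x_1\in S(\tau),\qquad x_i=d-\frac{x_1-\tau}{N-1}\quad(i\ge2).$$

They satisfy $p(x)\ge0$, and $\|x-a\|\le r_0$ for some $r_0$ that is uniform in $\tau$ near $\tau_0$.

On any grid as in the statement, each minimizer gives an SCE with $\rho=\lambda^{\max}\mathbf 1$ and $u=p(x)$, whose cost is $g(x)$. By (4), these minimizers form $X^*(a)$. Lemma 3 applies with $\ell(x)=x_1-s_0$. ∎

Theorems 1 and 2 and Proposition 2 give the following characterization.

**Corollary 1.** *Let $\mathcal F$ be a class of admissible utilities that contains the quadratic ones.*

*(a) In the single-price market, Problem 1 is solvable for all utilities in $\mathcal F$ if and only if every member of $\mathcal F$ satisfies (U).*

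*(b) On a bounded grid, it is solvable for all quadratic utilities if and only if (S) holds. For a DC grid with finite limits, this means that the grid is radial.*

*(c) For DC grids on a given graph, it is solvable for all finite limits and all utilities in $\mathcal F$ if and only if the graph is a tree and every member of $\mathcal F$ satisfies (U).*

*In each solvable case, the decentralized controller (7) is a solution.*

**Remark 1.** As in [1], the cap is guaranteed in the limit, not during the transient. Theorem 2 does not exclude controllers that are discontinuous in $a$, or that are allowed to fail for exceptional values of $a$.

## IV. Case Study

*A radial grid.* We take the data of [1]:

$$q=(1,1.5,10,20),\quad c=-(50,60,40,20),\quad a=(48,30,1.5,0.5),\quad\lambda^{\max}=4 .$$

Place the agents on the path 1–2–3–4 and limit only line (1,2), to 1 kWh. The minimizer of $G$ saturates this line toward bus 2, with $\sigma(x^*)\approx(-1,19.11,19.11,19.11)$. By (6),

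$$x^*\approx(47,28.84,3.41,0.75),\qquad\rho^*=(3,4,4,4),\qquad u^*\approx(0,12.74,1.91,0.96).$$

Agent 1 faces a price below the cap, and its utility is left unchanged. By Theorem 1(b), the closed loop converges exponentially to this SCE.

*A triangle.* Take three buses with equal susceptances, unit limits and $q_i=1$. Then

$$\mathcal E=\{\epsilon:\mathbf 1^\top\epsilon=0,\ |\epsilon_i-\epsilon_j|\le3\ \ \forall i,j\}.$$

At $\epsilon=(1,1,-2)$, the vector $v=(1,0,-1)$ is normal but $v_+$ is not, so (S) fails.

Write $w$ near $(1,0,-4)$ as $\epsilon+\varrho$ with $\varrho\in K(\epsilon)$. Then $\varrho_2,\varrho_3<0$ and

$$\varrho_1=\min\{w_1-1,\ (5w_1+2w_2-w_3-9)/6\}.$$

Locally, $W$ is thus a union of two half-spaces. For nearby $b\notin W$, the optimal adjustment points along $(1,0,0)$ or along $(5,2,-1)$, according to which half-space is closer. In the second case, agent 3 is encouraged to consume more, which relieves the congested line. The switch between the two directions is the jump used in Theorem 2(a).

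## V. Conclusions

We have given a decentralized controller that globally stabilizes the set of optimal SCEs whenever the utilities satisfy (U) and the grid satisfies (S). In the single-price quadratic market, it is globally exponentially stabilizing for all parameters. For regular controllers that work at every generation level, the two conditions are necessary in the sense of Corollary 1.

Two questions remain open. One is to classify the DC grids in which some lines on cycles are limited while others are not. The other is to enforce the cap during the transient.

## Appendix: Proofs of Lemmas and Propositions

*Proof of Proposition 1.* Let $v$ be any nonzero multiple of $e_1-e_2$, so that $Qv=\sqrt2\,v$ and $\mathbf 1^\top v=0$. Add to the equilibrium the deviations

$$\tilde x=-\tilde\epsilon=v\cos(\sqrt2\,t),\qquad\tilde\rho=-\tilde\pi=\sqrt2\,v\sin(\sqrt2\,t),\qquad\tilde u=-\sqrt2\,\tilde x,$$

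and keep $\lambda,\nu,\mu$ at their equilibrium values. Since $Q\tilde x+\tilde u=0$, the equations (2), (3) reduce to

$$\dot{\tilde x}=-\tilde\rho,\quad\dot{\tilde\rho}=2\tilde x,\quad\dot{\tilde\epsilon}=\tilde\rho,\quad\dot{\tilde u}=-\sqrt2\,\tilde\pi,\quad\dot{\tilde\pi}=\sqrt2\,\tilde u,\quad\mathbf 1^\top\tilde\epsilon=\mathbf 1^\top\tilde\pi=0 .$$

All of these hold. ∎

*Proof of Proposition 2.* In the single-price market, $K(\epsilon)=\mathbb R\mathbf 1$, and (S) is immediate.

In a flow network, $v\in K(B\phi)$ if and only if $\phi$ maximizes $(B^\top v)^\top\phi$ over the box of feasible flows. This means that every line whose endpoints have different values of $v$ is saturated toward the larger value. The property is preserved when a nondecreasing function is applied to the entries of $v$, which proves (S).

The flow on a bridge is determined by $\epsilon$ alone. So a DC grid in which only bridges are limited has the same set $\mathcal E$ as the corresponding flow network. This includes radial grids.

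Conversely, let a DC grid with finite limits satisfy (S). Then $\mathcal E$ is a polytope of dimension $N-1$. Each facet is given by the limit of a line $(i,j)$. In the relative interior of the facet, the normal cone is $\mathbb R\mathbf 1+\mathbb R_+v$, where $B\Gamma B^\top v=e_i-e_j$ for a suitable orientation of the line.

Suppose $v$ takes at least three values, and let $t$ be one of them that is not extreme. Then $(v-t\mathbf 1)_-$ is nonconstant, yet it agrees at two buses where $v$ differs. It therefore lies outside $\operatorname{span}\{\mathbf 1,v\}$, contrary to (S). So $v$ takes exactly two values.

At every bus other than $i$ and $j$, the value of $v$ is a weighted average of its values at the neighbors. Such a bus is adjacent only to buses with the same value. Hence $(i,j)$ is the only line between the two level sets, and it is a bridge. The facet normals span a space of dimension $N-1$ modulo $\mathbf 1$, so the graph has at least $N-1$ bridges. It is therefore a tree. ∎

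*Proof of Proposition 3.* Each summand of $G$ is convex, zero at $d_i$ and positive elsewhere. So $G$ is coercive, and its minimizers over $a+\mathcal E$ form a nonempty compact set. Under (U⁺), $G$ is strictly convex and the minimizer is unique.

Let $x^*$ be a minimizer, so that $\sigma(x^*)\in K(x^*-a)$. By (S) and (5), this cone contains both $p(x^*)_-$ and $-\nabla g(x^*)$. The first inclusion shows that (6) is an SCE, with cost $g(x^*)$. The second shows that $x^*$ minimizes the convex function $g$ over $a+\mathcal E$. By (4), this SCE is optimal.

Conversely, let $(x,\rho,u)$ be an optimal SCE. Its cost equals $\min_{a+\mathcal E}g$. By (4), $u=p(x)_+$ and $x$ minimizes $g$. Hence $K(x-a)$ contains $\sigma(x)_+=-\nabla g(x)$ and $\sigma(x)_-=\rho-\lambda^{\max}\mathbf 1$. It then contains their sum $\sigma(x)$, so $x$ minimizes $G$. ∎

*Proof of Lemma 1.* Put $\tilde\zeta=\zeta-\epsilon^*=y-(x^*+\chi)$. Since $\sigma(y)-\dot\zeta\in K(\zeta)$,

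$$\tfrac12\tfrac d{dt}\|\tilde\zeta\|^2\le\sigma(y)^\top\tilde\zeta .\tag{12}$$

Optimality of $x^*$ gives $\sigma(x^*)^\top\tilde\zeta\le0$. Therefore

$$\tfrac12\tfrac d{dt}\|\tilde\zeta\|^2\le\big(\sigma(y)-\sigma(x^*+\chi)\big)^\top\tilde\zeta+L\|\chi\|\,\|\tilde\zeta\| .\tag{13}$$

The first term on the right is nonpositive by convexity of $G$. Thus $\frac d{dt}\|\tilde\zeta\|\le L\|\chi\|$, and (a) follows from $\chi(t)=e^{-t}\chi(0)$.

By (a), the solution is bounded, so $\|\sigma(y)-\sigma(a+\zeta)\|\le C\|\chi\|$. Then (12) and convexity give

$$\tfrac12\tfrac d{dt}\|\tilde\zeta\|^2\le G(x^*)-G(a+\zeta)+C\|\chi\| .$$

The nonnegative function $G(a+\zeta)-G(x^*)$ is therefore integrable on $[0,\infty)$. So some limit point of $a+\zeta(t)$ lies in $X^*(a)$. Applying (a) with this point in place of $x^*$ proves (b).

Under (U⁺), the first term on the right of (13) is at most $-m\|\tilde\zeta\|^2$. The constant $m>0$ is uniform on bounded sets of initial states, by (a). Hence $\frac d{dt}\|\tilde\zeta\|\le-m\|\tilde\zeta\|+L\|\chi\|$, which proves (c). For quadratic utilities, $\sigma_i$ has the two slopes $-q_i^2$ and $-q_i$, so $m$ and $L$ are global. ∎

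*Proof of Lemma 2.* Fix $z^*\in Z(x^*)$, and let tildes denote deviations from $z^*$. Define

$$n(x)=\tilde x-\nabla f(x)+\nabla f(x^*),\qquad\bar h=h-H\epsilon^*\ge0 .$$

Then $\dot{\tilde x}=-n(x)-\tilde\rho-\delta$. By concavity, $n_i$ has the sign of $\tilde x_i$ and $|n_i|\ge|\tilde x_i|$.

*Dissipation.* As usual for projected dynamics [3],

$$\tilde\eta^\top\dot\eta\le\tilde\eta^\top(H\epsilon-h)=\tilde\eta^\top H\tilde\epsilon-\bar h^\top\eta .$$

The remaining cross terms in (2) cancel, so

$$\tfrac12\tfrac d{dt}\|\tilde z\|^2\le-D-\tilde x^\top\delta,\qquad D:=\tilde x^\top n(x)+\bar h^\top\eta\ge\|\tilde x\|^2 .$$

Note that $D$ does not depend on the choice of $z^*$. It follows that $\frac d{dt}\|\tilde z\|\le\|\delta\|$ and $\frac d{dt}\|\tilde z\|^2\le-D+\|\delta\|^2$. Choosing $z^*$ nearest to $z$ at the initial time of the interval gives (9). It also gives, for any $T>0$,

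$$V_{k+1}\le V_k-D_k+T\omega_k^2,\qquad D_k:=\int_{kT}^{(k+1)T}D .\tag{14}$$

*Bounding the state by the dissipation.* Let $I=\{l:\bar h_l>0\}$, and define

$$\theta=\mathbf 1\lambda+H_{I^c}^\top\eta_{I^c}-\rho^*,\qquad v=(\tilde x,\tilde\rho,\tilde\epsilon,\theta),\qquad j=\|n(x)\|+\|\eta_I\|+\|\delta\| .$$

In particular, $\|\tilde x\|\le j$. From (2),

$$\tilde\rho=-\dot{\tilde x}-n(x)-\delta,\qquad\tilde\epsilon=\tilde x-\dot{\tilde\rho},\qquad\theta=\tilde\rho-\dot{\tilde\epsilon}-H_I^\top\eta_I .\tag{15}$$

Moreover, $\dot\lambda=\mathbf 1^\top\tilde\epsilon$, and $|\dot\eta_l|\le|(H\tilde\epsilon)_l|$ for $l\notin I$. Hence $\|\dot v\|\le C_0(\|v\|+j)$ for some constant $C_0>0$.

Fix $T=1/(2C_0)$. All integrals and maxima below are over $[kT,(k+1)T]$. Let $J=\int j$.

Let $\beta$ be a fixed smooth, nonnegative function with integral one and compact support in $(0,T)$, translated to this interval. Integrating the first identity in (15) by parts against $\beta$, $\beta'$ and $\beta''$ bounds the three corresponding integrals of $\tilde\rho$ by $CJ$. The second identity then bounds the integrals of $\tilde\epsilon$ against $\beta$ and $\beta'$. The third bounds the integral of $\theta$ against $\beta$. Thus $\|\int\beta v\|\le CJ$, and

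$$\max\|v\|\le\Big\|\int\beta v\Big\|+\int\|\dot v\|\le CJ+\tfrac12\max\|v\| .$$

So $\max\|v\|\le CJ$.

Hoffman's theorem [18] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. Applied to $Z(x^*)$, it gives $R\le C(\|v\|+\|\eta_I\|)$. By (9), $\sqrt{V_{k+1}}\le R(t)+T\omega_k$ for every $t$ in the interval. Averaging over $t$ yields

$$\sqrt{V_{k+1}}\le C(J+\omega_k).\tag{16}$$

It remains to bound $J$. Considering $|\tilde x_i|\le1$ and $|\tilde x_i|>1$ separately, we have $|n_i|\le C|\tilde x_i|+\tilde x_in_i$. Also $\|\eta_I\|\le CD$. By the Cauchy–Schwarz inequality,

$$J\le C\big(\sqrt{D_k}+D_k+\omega_k\big).$$

Considering $D_k\le1$ and $D_k>1$ separately in (16), we obtain

$$\min\{1,V_{k+1}\}\le C(D_k+\omega_k^2).$$

Combining this with (14) proves (10).

In a single-price market with quadratic utilities, $\eta$ is absent and $\|n(x)\|\le C\|\tilde x\|$. Then $J\le C(\sqrt{D_k}+\omega_k)$, and the minimum is not needed. ∎

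*Proof of Lemma 3.* Suppose a regular controller solves Problem 1. Let $\mathcal B$ be its stable set for $a^0$, and let $\mathcal B_r$ be the closed $r$-neighborhood of $\mathcal B$ in the state space. Since $\ell(x)$ has no zero on the compact set $\mathcal B$, it has none on $\mathcal B_{r_1}$ for some $r_1>0$.

By stability, there is $r_2\in(0,r_1)$ such that the solutions for $a^0$ starting in $\mathcal B_{r_2}$ remain in $\mathcal B_{r_1/2}$. Stability, attractivity and continuity make the attraction uniform on compact sets. So all these solutions lie in $\mathcal B_{r_2/2}$ at some common time $T>0$.

Now let $a$ be close to $a^0$. By uniform continuity on compact sets, the solutions for $a$ starting in $\mathcal B_{r_2}$ stay in $\mathcal B_{r_1}$ on $[0,T]$ and lie in $\mathcal B_{r_2}$ at time $T$. By induction they stay in $\mathcal B_{r_1}$ forever. Hence $\ell(x(t))$ keeps its initial sign.

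Fix an initial state in $\mathcal B$, and choose $a$ near $a^0$ so that $\ell$ has the opposite sign on $X^*(a)$. The solution must converge to a compact set on which $x\in X^*(a)$. Then $\ell(x(t))$ changes sign, a contradiction. ∎

## References

[1] K. Shomalzadeh and N. Monshizadeh, "Towards a socially acceptable competitive equilibrium in energy markets," arXiv:2409.04157, 2024.

[2] K. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[3] A. Cherukuri, E. Mallada, and J. Cortés, "Asymptotic convergence of constrained primal-dual dynamics," *Systems & Control Letters*, vol. 87, pp. 10–15, 2016.

[4] Y. Chen, R. Islam, E. L. Ratnam, I. R. Petersen, and G. Shi, "Competitive equilibriums and social shaping for multi-agent systems," *Automatica*, vol. 146, 110663, 2022.

[5] Z. Salehi, Y. Chen, E. L. Ratnam, I. R. Petersen, and G. Shi, "Competitive equilibrium for dynamic multi-agent systems: Social shaping and price trajectories," arXiv:2210.11064, 2022.

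[6] Y. Chen, Z. Salehi, E. L. Ratnam, I. R. Petersen, and G. Shi, "Transactive multi-agent systems over flow networks," arXiv:2310.05942, 2023.

[7] K. Baker, "Directly constraining marginal prices," arXiv:1606.08515, 2016.

[8] S. Chakraborty, R. Verzijlbergh, M. Cvetkovic, K. Baker, and Z. Lukszo, "The role of demand-side flexibility in hedging electricity price volatility in distribution grids," arXiv:1811.02535, 2018.

[9] "Efficient demand response location targeting for price spike mitigation by exploiting price-demand relationship," arXiv:2211.14806, 2022.

[10] L. Perkins and B. Zhang, "Resource allocation in electricity markets with budget constrained customers," arXiv:2603.20277, 2026.

[11] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," arXiv:1803.01825, 2018.

[12] Y. Tang, G. Qu, and N. Li, "Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization," arXiv:1903.09580, 2019.

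[13] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[14] G. M. Heal, "Planning without prices," *Review of Economic Studies*, vol. 36, pp. 347–362, 1969.

[15] A. Nagurney and D. Zhang, *Projected Dynamical Systems and Variational Inequalities with Applications*. Kluwer, 1996.

[16] W. Hahn, *Stability of Motion*. Springer, 1967.

[17] T. Motzkin, "Sur quelques propriétés caractéristiques des ensembles convexes," *Rendiconti della Reale Accademia Nazionale dei Lincei*, vol. 21, pp. 562–567, 1935.

[18] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.
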